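# Raising the order of a wide neighborhood interior-point method for $P_*(\kappa)$-LCP can make it exponentially slower

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how the iteration count of the large update path following method of Kheirfam and Chitsaz depends on its order $m$. The method is run in exact arithmetic, with exact line search along each arc up to its first exit from the Ai–Zhang neighborhood. For every finite or cofinite set $\Sigma$ of orders we construct linear complementarity problems of size $n$, with triangular $P_*(\kappa)$-matrices, $\kappa=2^{\Theta(n)}$, and central starting points, that behave as follows for large $n$. Every order outside $\Sigma$ needs polynomially many iterations, while each fixed order $m\in\Sigma$ needs $\kappa^{(m+1)/(2m)}/\mathrm{poly}(n)$ iterations to halve the gap. In particular, the first order method can be polynomial on a family where each higher order is exponential. We also prove that order $m$ never needs more than $O(\sqrt n\,(1+\kappa)^{(m+1)/(2m)}L)$ iterations. Thus $(m+1)/(2m)$ is the exact exponent of the handicap, and the separation between orders is the largest possible up to a power of $n$.

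**Keywords** Linear complementarity problem · Interior-point methods · Higher order methods · Wide neighborhood · Handicap · Lower bounds

## 1 Introduction

Kojima et al. [10] introduced the $P_*(\kappa)$-matrices and showed that the associated linear complementarity problem (LCP) can be solved in $O((1+\kappa)\sqrt nL)$ interior-point iterations. Here $L$ is the logarithm of the required reduction of the complementarity gap. The least admissible $\kappa$, called the handicap, can be exponential in $n$ [4]. The linear dependence on $\kappa$ was first improved by Ma, Végh and Vladu [13], who obtained $O(\min\{\sqrt n(1+\kappa),\,n^{9/8}\sqrt{1+\kappa}\}L)$ with Newton steps.

Higher order methods replace the Newton line by a Taylor polynomial of degree $m$, at the price of $m$ backsolves per factorization [14]. For $P_*(\kappa)$-LCP they were developed by Stoer, Wechs and Mizuno [20] and by Liu and Potra [12], among others. Ai and Zhang [1] found a wide neighborhood in which a first order method takes $O(\sqrt nL)$ iterations on monotone problems, and Potra [16] extended their work to sufficient problems. Kheirfam and Chitsaz [9] gave methods of arbitrary order in this neighborhood. Their bound is $O((1+\kappa)\sqrt nL)$ for every order, so it does not tell the orders apart.

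This leaves a basic question open. What can a change of order do to the number of iterations on a given problem? A higher order arc approximates the path better, and one might expect that it never does much harm.

The closest results we know do not address this. Cartis [3] and Salahi, Peng and Terlaky [18] showed that Mehrotra-type correctors without safeguards can cause failure or very short steps, but the methods of [9] have a complexity guarantee for every order. The lower bounds of Deza, Nematollahi and Terlaky [6] and of Allamigeon et al. [2] come from the shape of the central path and do not compare orders.

We answer the question for the large update method of [9]. Any finite or cofinite set of orders can be made exponentially slow while all other orders stay polynomial (Theorem 4.9). A slow order $m$ takes $\kappa^{(m+1)/(2m)}$ iterations, up to a power of $n$. To show that nothing worse can happen, we prove the upper bound $O(\sqrt n(1+\kappa)^{(m+1)/(2m)}L)$, with a constant independent of $m$ (Theorem 3.4). For $m\ge2$ it improves on [9], and it is below the bound of [13] when $1\ll\kappa\ll n^{5m/4}$. So the worst case improves strictly with the order, although no two orders are comparable problem by problem.

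Several ingredients have precedents. Analyticity of weighted central paths was studied by Stoer and Wechs [19]. Our estimate of the radius of convergence is inspired by the reality of the central curve in linear optimization [5] and by the fact that real fibered maps are unramified at real points [11]. Our problems are written in the abs-normal form of Griewank [8]. They contain a folding chain, in the spirit of Murty's example [15] and Telgarsky's sawtooth functions [21]. The lower bound rests on two further observations. Truncation errors leave a record of the order that the problem can read, and the gap limits the total truncation error that the method can spend near the folds.

Section 2 describes the algorithm, and Sect. 3 proves the upper bound. Section 4 constructs and analyzes the separating problems. Section 5 contains concluding remarks.

## 2 The $P_*(\kappa)$-LCP and the algorithm of order $m$

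Products of vectors are componentwise, $e$ is the vector of ones, $a^+=\max\{a,0\}$ and $a^-=\min\{a,0\}$. Let $n\ge2$. The LCP asks for $z=(x,s)\in\mathbb R^{2n}$ with
$$s=Mx+q,\qquad xs=0,\qquad x,s\ge0 .$$
The matrix $M$ is a $P_*(\kappa)$-matrix if
$$x^TMx\ge-4\kappa\sum_i\big(x_i(Mx)_i\big)^+\qquad\text{for all }x\in\mathbb R^n. \tag{2.1}$$
We write $\gamma=1+4\kappa$, $w=xs$ and $\mu=e^Tw/n$. Throughout, $0<\alpha<1$ and $0<\tau\le\frac14$ are fixed, and $\nu=(1-\alpha)\tau$. The Ai–Zhang neighborhood is
$$\mathcal N=\mathcal N^-_{2,\tau}(\alpha)=\{(x,s)>0:\ s=Mx+q,\ \|(\tau\mu e-w)^+\|\le\alpha\tau\mu\}.$$
Its points satisfy $\nu\mu\le w_i\le n\mu$.

At $z\in\mathcal N$ put
$$r=(\tau\mu e-w)^-+\sqrt n\,(\tau\mu e-w)^+,\qquad W(\theta)=w+\theta r .$$
If $su+x(Mu)=0$, then $u_i(Mu)_i=-s_iu_i^2/x_i$, and (2.1) gives $u=0$. Hence the system
$$S=MX+q,\qquad XS=W(\theta) \tag{2.2}$$
has a holomorphic solution $(X(\theta),S(\theta))$ near $\theta=0$ that passes through $z$. We call it the *exact path* and always denote it by capital letters. Its Taylor coefficients $(u^j,v^j)$ are given by
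$$v^j=Mu^j,\qquad su^1+xv^1=r,\qquad su^j+xv^j=-\sum_{i=1}^{j-1}u^iv^{j-i}\quad(j\ge2).$$
The *arc* of order $m$ and its *error* are
$$z(\theta)=z+\sum_{j=1}^m\theta^j(u^j,v^j),\qquad E(\theta)=x(\theta)s(\theta)-W(\theta)=\sum_{\substack{i,j\le m\\ i+j>m}}\theta^{i+j}u^iv^j. \tag{2.3}$$

> **Algorithm $A_m$** (Algorithm 1 of [9])
>
> **Input:** $\varepsilon>0$ and $z\in\mathcal N$.
>
> **while** $\mu>\varepsilon$ **do**
> 1. compute the arc (2.3);
> 2. let $\theta_2=\sup\{t\in[0,1]: z(\theta)\in\mathcal N\text{ for all }\theta\in[0,t]\}$;
> 3. let $\bar\theta$ be any minimizer of $\mu(\theta)=x(\theta)^Ts(\theta)/n$ on $[0,\theta_2]$;
> 4. set $z\leftarrow z(\bar\theta)$.

Step 2 is our reading of (3.3)–(3.4) in [9]. It ensures that the new point lies in $\mathcal N$ or solves the LCP. We write $\mu^+=\mu(\bar\theta)$, so that $\mu^+\le\mu$, and $L=\log(\mu_0/\varepsilon)$, where $\mu_0$ is the initial value of $\mu$.

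**Lemma 2.1** (cf. Lemmas 3.1 and 3.2 in [9]) *If $z\in\mathcal N$, then*
$$-(1-\tau)n\mu\le e^Tr\le-\frac{n\mu}2,\qquad \sum_i\frac{r_i^2}{w_i}\le\frac{n\mu}{1-\alpha},\qquad |r_i|\le\min\Big\{n\mu,\frac{\sqrt n\,w_i}{1-\alpha}\Big\}.$$

*Proof* Let $d=(\tau\mu e-w)^+$, so that $\|d\|\le\alpha\tau\mu$. Then $e^Tr=-(1-\tau)n\mu+(\sqrt n-1)e^Td$ with $0\le e^Td\le\sqrt n\,\alpha\tau\mu$. This gives the first claim. If $d_i=0$, then $|r_i|\le w_i$. Otherwise $r_i=\sqrt n\,d_i$ and $w_i\ge\nu\mu$. The third claim follows, and the sum in the second is at most $(1+\alpha^2\tau/(1-\alpha))n\mu\le n\mu/(1-\alpha)$. □

## 3 An upper bound for each order

### 3.1 Technical results

If $X_i$ and $S_i$ are holomorphic on the disc $|\theta|\le R$, we denote by $\Gamma_i$ the mean of $|X_i/x_i-1|^2+|S_i/s_i-1|^2$ over the circle $|\theta|=R$.

**Lemma 3.1** *In this situation, $|E_i(\theta)|\le w_i\Gamma_i(\theta/R)^{m+1}$ for $0\le\theta\le R/2$.*

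*Proof* Let $a_j=R^j|u_i^j|/x_i$ and $b_j=R^j|v_i^j|/s_i$ for $j\ge1$. Parseval's identity gives $\sum_j(a_j^2+b_j^2)=\Gamma_i$, so $\sum_ja_jb_{k-j}\le\Gamma_i/2$ for every $k$. By (2.3), $|E_i(\theta)|\le\frac12w_i\Gamma_i\sum_{k>m}(\theta/R)^k$. □

The next lemma converts a radius of holomorphy into progress.

**Lemma 3.2** *Suppose that the exact path is holomorphic on $|\theta|\le R\le1/\sqrt n$ and that $\sum_iw_i\Gamma_i\le K\mu$ with $K\ge1$. Then*
$$\mu^+\le\Big(1-\frac{\hat\theta}4\Big)\mu,\qquad\text{where}\quad\hat\theta=\frac R2\Big(\frac{\alpha\tau\sqrt n\,R}{8K}\Big)^{1/m}.$$

*Proof* Let $0\le\theta\le\hat\theta$. Lemma 3.1 gives $\|E(\theta)\|_1\le\frac18\alpha\tau\sqrt n\,\theta\mu$. With Lemma 2.1 this yields
$$(1-\theta)\mu\le\mu(\theta)\le(1-\theta/4)\mu .$$
Since $\tau\mu e-W(\theta)\le(1-\theta\sqrt n)(\tau\mu e-w)^+$, we obtain
$$\|(\tau\mu(\theta)e-x(\theta)s(\theta))^+\|\le\big(1-\tfrac78\sqrt n\,\theta\big)\alpha\tau\mu\le(1-\theta)\alpha\tau\mu\le\alpha\tau\mu(\theta).$$
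In particular all products stay positive, so $z(\theta)>0$ by continuity. Hence $\theta_2\ge\hat\theta$ and $\mu^+\le\mu(\hat\theta)$. □

We need a standard fact of degree theory (see [7, Chap. 5] and [17]). Let a map into $\mathbb C^n$ be holomorphic near the closure of a bounded open subset of $\mathbb C^n$, with no zero on the boundary. Then it has finitely many zeros in that set. Each zero contributes at least $1$ to the Brouwer degree, and exactly $1$ if and only if the Jacobian there is nonsingular.

**Lemma 3.3** *Let $M$ be a $P_*(\kappa)$-matrix, $z\in\mathcal N$ and $R=(1-\alpha)\sqrt\tau/(16\sqrt{\gamma n})$. Then the exact path is holomorphic on $|\theta|\le R$, and $\sum_iw_i\Gamma_i\le\mu$.*

*Proof* Let $\theta\in\mathbb C$ with $|\theta|\le2R$. By Lemma 2.1, $\sum_i|\theta r_i|^2/w_i\le\nu\mu/(64\gamma)$. Therefore $|W_i/w_i-1|\le\frac18$, and the angles $\omega_i=\arg W_i$ satisfy
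$$\sum_iw_i\sin^2(\omega_i/2)\le\sum_iw_i\sin^2\omega_i\le\frac{\nu\mu}{64\gamma}. \tag{3.1}$$

Let $\Omega=\{X\in\mathbb C^n:\operatorname{Re}X>0,\ \operatorname{Re}(MX+q)>0\}$, and consider any solution of (2.2) with $X\in\Omega$. Put $\varphi_i=\arg X_i$, $\varphi_i'=\arg S_i$ and $\chi_i=(\varphi_i-\varphi'_i)/2$. These angles lie in $(-\pi/2,\pi/2)$, and $\varphi_i+\varphi_i'=\omega_i$. Hence
$$\operatorname{Im}X_i\,\operatorname{Im}S_i=|W_i|\big(\sin^2(\omega_i/2)-\sin^2\chi_i\big).$$
Because $\operatorname{Im}S=M\operatorname{Im}X$, inequality (2.1) gives
$$\sum_i|W_i|\sin^2\chi_i\le\gamma\sum_i|W_i|\sin^2(\omega_i/2). \tag{3.2}$$
We have $\varphi_i^2+\varphi_i'^2=2\chi_i^2+2(\omega_i/2)^2$, and $|t|\le\frac\pi2|\sin t|$ for $|t|\le\frac\pi2$. So (3.1) and (3.2) imply
$$\sum_iw_i(\varphi_i^2+\varphi_i'^2)\le\frac{\pi^2}2\Big(\frac97+1\Big)\frac{\nu\mu}{64}\le\frac{\nu\mu}4. \tag{3.3}$$
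In particular $|\varphi_i|,|\varphi_i'|\le\frac12$.

The point $(x',s')=(\operatorname{Re}X,\operatorname{Re}S)$ is feasible and has $x'^Ts'\le2n\mu$. Applying (2.1) to $x-x'$ gives
$$x^Ts'+s^Tx'\le\gamma(x^Ts+x'^Ts').$$
Thus $|X_i|$ and $|S_i|$ are bounded above. They are also bounded away from zero, because $|X_iS_i|\ge w_i/2$. It follows that all solutions in $\Omega$, for all $|\theta|\le2R$, lie in one compact subset of $\Omega$.

Choose a bounded open set that contains this compact set and has its closure in $\Omega$. On it, the degree of $X\mapsto X(MX+q)-W(\theta)$ does not depend on $\theta$. At $\theta=0$, (3.2) shows that every solution is real and positive. It then satisfies $(X_i-x_i)(S_i-s_i)=-s_i(X_i-x_i)^2/X_i$, so $X=x$ by (2.1). The Jacobian at $x$ is nonsingular, and hence the degree is $1$. For each $|\theta|\le2R$ there is therefore exactly one solution in $\Omega$, and its Jacobian is nonsingular. By the implicit function theorem it depends holomorphically on $\theta$.

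Finally, let $\Lambda(\theta)=\sum_{j\ge1}\Lambda_j\theta^j$ have the $2n$ components $\sqrt{w_i}\log(X_i/x_i)$ and $\sqrt{w_i}\log(S_i/s_i)$. Averaging (3.3) over $|\theta|=2R$ gives $\sum_j\|\Lambda_j\|^2(2R)^{2j}\le\nu\mu/2$. By the Cauchy–Schwarz inequality, $\|\Lambda(\theta)\|^2\le\nu\mu/6$ on $|\theta|\le R$. Each logarithm then has modulus below $1$. Since $|\exp(t)-1|\le2|t|$ for $|t|\le1$, we get $\sum_iw_i\Gamma_i\le\frac23\nu\mu\le\mu$. □

### 3.2 Iteration complexity

**Theorem 3.4** *There is a constant $c>0$, depending only on $\alpha$ and $\tau$, such that every iteration of $A_m$ on a $P_*(\kappa)$-LCP satisfies*
$$\mu^+\le\Big(1-\frac{c}{\sqrt n\,\gamma^{(m+1)/(2m)}}\Big)\mu .$$
*Hence $A_m$ stops after $O(\sqrt n\,(1+\kappa)^{(m+1)/(2m)}L)$ iterations.*

*Proof* Apply Lemma 3.2 with $K=1$ and the radius of Lemma 3.3. With $c_1=\alpha(1-\alpha)\tau^{3/2}/128<1$ we get $\hat\theta=\frac R2(c_1/\sqrt\gamma)^{1/m}\ge\frac12c_1R\,\gamma^{-1/(2m)}$. □

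## 4 Problems on which prescribed orders are slow

### 4.1 The construction

We use the variables $y=x-s$ and $f=x+s$, and likewise $Y=X-S$ and $F=X+S$. At a feasible point,
$$f_i=\sqrt{y_i^2+4w_i},\qquad 0\le f_i-|y_i|\le2\sqrt{w_i}. \tag{4.1}$$
We specify an LCP by making each $y_i$ an affine function of earlier components of $f$. If $y=Cf+h$ with $C$ strictly lower triangular, then $M=(I+C)^{-1}(I-C)$ and $q=-(I+C)^{-1}h$, and $M$ is unit lower triangular. Solving (4.1) recursively gives a strictly feasible point with $w=e$. This is our starting point.

Let $\Sigma$ be a finite or cofinite set of positive integers. Choose $k\ge1$ such that $\Sigma$ contains either all orders above $k$ or none of them. Let $U>0$ be a rational number, sufficiently small in terms of $k$ alone, and put $p_*=1-U$ and $\eta=U^{k+2}$. The compact intervals
$$J_j=\{g>0:\ 2U^{j+3/2}\le g^2-p_*\le U^{j+1/2}\}\quad(1\le j\le k),\qquad J_{k+1}=\{g>0:\ |g^2-p_*|\le U^{k+3/2}\}$$
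are disjoint and lie in $(0,1-U/3)$.

Choose two rational points in each of the $k$ gaps between these intervals, and call them $g_1,\dots,g_{2k}$. There is a continuous piecewise linear function $\psi:\mathbb R\to[-3,3]$, with breakpoints among the $g_i$, that equals $-3$ on $J_j$ for $j\in\Sigma$ and $3$ on $J_j$ for $j\notin\Sigma$. Its two unbounded pieces are constant, so
$$\psi(g)=\psi_0+\sum_{i=1}^{2k}\psi_i|g-g_i|\qquad\text{with}\qquad\sum_{i=1}^{2k}\psi_i=0 .$$
Define
$$\Phi(p,g)=\frac6\eta|p-p_*|+\psi(g).$$

For large $n$ let $\ell=\lfloor U^2n\rfloor$, $B=n^{11}$ and $G=2^\ell B$. The problem has four groups of coordinates, in the following order.

1. There are $n-\ell-2k-3$ *clocks*, each with $y=n$. The first has the label $a$. We put $p=\frac n2(f_a-n)$, so that $p=ns_a$ and $w_a=p+p^2/n^2$.
2. There is one *sensor*, with label $b$ and $y_b=0$. We put $g=f_b/2$, so that $g=s_b$ and $w_b=g^2$.
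3. There are $2k+1$ *gates*, marked by hats, with $\hat y_0=n(p-p_*)$ and $\hat y_i=n(g-g_i)$ for $1\le i\le 2k$.
4. The *chain* has the labels $\ell,\ell-1,\dots,0$, with
$$y_\ell=G\Big(\psi_0+\frac{6}{\eta n}\hat f_0+\frac1n\sum_{i=1}^{2k}\psi_i\hat f_i\Big),\qquad y_{j-1}=f_j-2^{j-1}B\quad(1\le j\le\ell). \tag{4.2}$$

The groups work together as follows. Order $m$ makes the product of the sensor exceed that of the clocks by about $U^{m+1}$. When $p$ passes $p_*$, the gates read this difference. For $m\in\Sigma$ they drive $y_\ell$ through $[-G,G]$, and the chain turns this motion into exponentially many oscillations of $y_0$.

In the rest of this section $n$ is sufficiently large. The threshold for $n$ and the implied constants may depend on $\alpha$, $\tau$ and $\Sigma$. Only in Sect. 4.4 may they also depend on $m$.

**Lemma 4.1** *$M$ is a $P_*(\kappa_n)$-matrix for $\kappa_n=n^{26}4^\ell$.*

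*Proof* Let $s=Mx$. Then $y=Cf$ and $4x_is_i=f_i^2-y_i^2$. Here $y$ vanishes on the clocks and the sensor, and $y_{j-1}=f_j$ on the chain. Moreover
$$\|\hat y\|^2\le N_1^2(f_a^2+f_b^2),\qquad y_\ell^2\le N_2^2\|\hat f\|^2,$$
with $1\le N_1=O(n^2)$ and $1\le N_2=O(G/n)$. Give the weight $N_1^2N_2^2$ to the clocks and the sensor, $N_2^2$ to the gates, and $1$ to the chain. The weighted sum of the $x_is_i$ is nonnegative. So (2.1) holds with $\gamma=N_1^2N_2^2=O(n^{24}4^\ell)$. □

### 4.2 Technical results

The *trajectory* of $A_m$ is the curve formed by the arcs $z(\theta)$, $0\le\theta\le\bar\theta$, of its successive steps. We parametrize it by the accumulated step length, which we call *time*. At the iterates $\mu\le1$, and hence $w_i\le n$ and $|r_i|\le n$.

**Lemma 4.2** *All clocks coincide along the trajectory. The products $w_a$ and $w_b$ never increase, and they are at least $\tau\mu$ at every iterate. In every step*
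$$0\le E_a(\theta)\le\theta/n^2,\qquad 0\le E_b(\theta)\le\theta^{m+1}\qquad(0\le\theta\le1).$$
*In the first step $E_b(\theta)\ge\beta_m\theta^{m+1}$, where $\beta_m>0$ depends only on $m$.*

*Proof* Write $\sqrt{1-t}=1-\sum_{i\ge1}\lambda_it^i$, where $\lambda_i>0$, $\lambda_1=\frac12$ and $\sum_i\lambda_i=1$. Let $\pi_m$ be its Taylor polynomial of degree $m$. It is positive and decreasing on $[0,1]$. The polynomial $\pi_m(t)^2-1+t$ has only terms of degree above $m$. Its coefficients are nonnegative and sum to $\pi_m(1)^2\le\frac14$. Thus
$$\tfrac12\lambda_mt^{m+1}\le\pi_m(t)^2-1+t\le\tfrac14t^{m+1}\qquad(0\le t\le1).$$

Consider a coordinate with constant $y$, at an iterate where its product satisfies $w\ge\tau\mu$. Then $F(\theta)=f\sqrt{1-t}$ with $t=4\theta(w-\tau\mu)/f^2\in[0,\theta]$. The arc has $f(\theta)=f\pi_m(t)$, so the product does not increase, and
$$E=\tfrac14f^2\big(\pi_m(t)^2-1+t\big)\ge0 .$$
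The new product is at least $W(\bar\theta)\ge\tau\mu\ge\tau\mu^+$, so the argument applies inductively. The clocks obey the same recursion from the same initial value.

For a clock, $E_a\le f_a^2t^2/16\le\theta^2/n^2$. For the sensor, $f_b^2/4=w_b\le1$. In the first step $w_b=1$ and $t\ge\frac34\theta$, which gives the last claim. □

Along the trajectory $\nu\mu\le w_a\le1$, so all products are at most $n/\nu$. By (4.1) and (4.2), every point of the trajectory satisfies
$$y_\ell=G\big(\Phi(p,g)+O(n^{-1/2})\big),\qquad f_j\ge y_j\ge y_\ell-G\quad(0\le j\le\ell). \tag{4.3}$$

We call a coordinate *regular* on $|\theta|\le R$ if $X_i$ and $S_i$ are holomorphic there and $|X_i/x_i-1|,|S_i/s_i-1|\le2$. A regular coordinate has $\Gamma_i\le8$.

**Lemma 4.3** *Consider the exact path at an iterate, on a disc $|\theta|\le R$.*

(i) *Suppose that, for some coordinate, $Y$ is holomorphic, $|Y-y|\le\delta f$ and $|W-w|\le\delta w$, where $\delta\le\frac18$. Then this coordinate is regular, and*
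$$|X/x-1|,\ |S/s-1|\le16\delta,\qquad |F-f-\sigma(Y-y)|\le32\delta\sqrt w,$$
*where $\sigma=1$ if $y\ge0$ and $\sigma=-1$ otherwise.*

(ii) *Suppose that $|W_j-w_j|\le w_j/8$ on the chain, that $Y_\ell$ is holomorphic, and that $|Y_\ell-y_\ell|\le D$ with $D\ge4n^{3/2}$. If $f_j\ge16D$ for $1\le j\le\ell$, then these coordinates are regular and $|Y_0-y_0|\le2D$. If also $f_0\ge16D$, then coordinate $0$ is regular.*

(iii) *There is a constant $c_0\in(0,1)$ with the following property. If $R\le c_0n^{-2}$, then $|W_i-w_i|\le w_i/8$ for all coordinates, the clocks, the sensor and the gates are regular, and $|Y_\ell-y_\ell|=O(Gn^{3/2}R)$.*

*Proof* (i) Since $|y|\le f$ and $4w\le f^2$, we have $|Y^2+4W-f^2|\le4\delta f^2$. So $F=\sqrt{Y^2+4W}$ is holomorphic and $|F-f|\le4\delta f$. By symmetry let $y\ge0$. Then $x\ge f/2$, and hence $|X-x|\le5\delta x$. From $S=W/X$ we get $|S/s-1|\le6\delta/(1-5\delta)\le16\delta$. The last estimate follows from $F-Y=2S$ and $s\le\sqrt w$.

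(ii) Apply (i) with $\delta=\frac18$ to $j=\ell,\ell-1,\dots$ in turn. Each application adds at most $4\sqrt n$ to the bound on $|Y_j-y_j|$, so this bound stays below $2D$.

(iii) By Lemma 2.1, $|W_i-w_i|\le\delta_1w_i$ with $\delta_1=\sqrt nR/(1-\alpha)$. We have $p,g\le\sqrt{n\mu}$, so by (i) they change by at most $16\delta_1\sqrt{n\mu}$ on the disc. Every gate has $\hat f_i\ge2\sqrt{\nu\mu}$. Thus (i) applies to the gates with $\delta=8\delta_1n^{3/2}/\sqrt\nu=O(n^2R)$, provided $c_0$ is small. It gives $|\hat F_i-\hat f_i|=O(n^{5/2}R)$, and (4.2) finishes the proof. □

### 4.3 The sensor and the fast orders

**Lemma 4.4** *For every $m$, the first step has $\bar\theta\ge U/6400$.*

*Proof* Let $R=U/400$. At the starting point $W_i=1-(1-\tau)\theta$, $g=1$ and $p=1-O(n^{-2})$. By Lemma 4.3(i), $p$ and $g$ change by at most $16R$ on $|\theta|\le R$.

All gates have $\hat y_i\ge nU/3$, so Lemma 4.3(i) applies to them with $\delta=\frac18$ and $\sigma=1$. Because $\sum_{i\ge1}\psi_i=0$, the change of $g$ cancels in (4.2), and
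$$|Y_\ell-y_\ell|\le G\big(96R/\eta+O(1/n)\big)\le D:=100GR/\eta .$$
By (4.3), $f_j\ge G(6U/\eta-5)\ge5GU/\eta\ge16D$ for all $j$. So every coordinate is regular, by Lemma 4.3(ii).

For $0\le\theta\le R/8$, Lemma 3.1 now gives $|E_i(\theta)|\le\frac18$. All products stay in $[\frac34,\frac54]$, and hence $\theta_2\ge R/8$. The clocks have errors at most $n^{-2}$, and there are only $U^2n+O(1)$ other coordinates. Therefore
$$|\mu(\theta)-1+(1-\tau)\theta|\le U^2\qquad(0\le\theta\le R/8).$$
For small $U$ this gives $\mu(\theta)>\mu(R/8)$ whenever $\theta\le R/16$. □

**Lemma 4.5** *At every point of the trajectory of $A_m$ with $|p-p_*|\le\eta$, we have $g\in J_{\min\{m,k+1\}}$.*

*Proof* Let $\Theta$ be the time at such a point. At all earlier iterates $\frac14\le w_a-\tau\mu\le1$, so Lemma 4.2 gives $\Theta/5\le1-w_a\le\Theta$. Since $U/2\le1-w_a\le2U$, we obtain $U/2\le\Theta\le10U$.

The difference $d=w_b-w_a$ starts at $0$. A step, or part of a step, of length $\theta$ replaces it by
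$$(1-\theta)d+E_b(\theta)-E_a(\theta).$$
Any product of the factors $1-\theta$ up to time $\Theta$ lies in $[\frac12,1]$. Lemmas 4.2 and 4.4 therefore give
$$\tfrac12\beta_m(U/6400)^{m+1}-n^{-2}\le d\le(10U)^{m+1}.$$
Also $|g^2-p_*-d|=|w_a-p_*|\le\eta+n^{-2}$. Consequently
$$\tfrac12\beta_m(U/6400)^{m+1}-2U^{k+2}\le g^2-p_*\le(10U)^{m+1}+2U^{k+2}.$$
If $m\le k$ and $U$ is small, this places $g$ in $J_m$. If $m>k$, it gives $|g^2-p_*|\le(10^{k+2}+2)U^{k+2}\le U^{k+3/2}$. □

**Lemma 4.6** *If $m\notin\Sigma$, then every iteration of $A_m$ satisfies $\mu^+\le(1-n^{-5})\mu$.*

*Proof* We have $\Phi(p,g)\ge3$ along the trajectory. For $|p-p_*|\ge\eta$ this holds because $\psi\ge-3$, and otherwise $\psi(g)=3$ by Lemma 4.5. So $f_j\ge G$ for all $j$, by (4.3). Parts (iii) and (ii) of Lemma 4.3, with $R=c_0n^{-2}$ and $D=G/16$, show that all coordinates are regular. Lemma 3.2 applies with $K=8n$ and gives
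$$\hat\theta\ge\frac{\alpha\tau R^2}{128\sqrt n}\ge4n^{-5}.\qquad\square$$

### 4.4 The slow orders

Fix $m\in\Sigma$. Let $\mathcal T$ be the trajectory up to the first point with $p=p_*$. This point exists when the algorithm is run without a stopping tolerance, because $p\le n\mu$ and $\mu\to0$ by Theorem 3.4. The clocks make up a fraction of at least $1-2U^2$ of the coordinates, so on $\mathcal T$
$$\mu>\tfrac12,\qquad \nu/2\le w_i\le n/\nu. \tag{4.4}$$
It therefore suffices to count the steps contained in $\mathcal T$.

**Lemma 4.7** *Consider the part of one arc that lies in $\mathcal T$. If $y_0\ge n^2$ at one of its points, then $y_0$ is positive on all of it and varies by a factor $O(n)$.*

*Proof* For polynomials of degree at most $m$ on a compact interval, $\max|x|\cdot\max|s|\le C_m\max|xs|$. This follows by rescaling the interval to $[0,1]$ and using compactness of the unit sphere. Apply it to $x_0(\theta)$ and $s_0(\theta)$. By (4.4), $\max s_0\ge\nu/(2\min x_0)$, and hence
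$$\max x_0/\min x_0\le2C_mn/\nu^2 .$$
Since $\max x_0\ge n^2$, we have $1/x_0=O(1/n)$ throughout. Thus $s_0=O(1)$ and $x_0/2\le y_0\le x_0$. □

We call a step *critical* if it is contained in $\mathcal T$ and starts at a point with $n^2\le y_0\le n^4$. A critical step that lowers $y_0$ has a negative total error, which lowers the gap by a definite amount.

**Lemma 4.8** *To every critical step one can assign a number $\bar\xi\ge0$ such that the step lowers $y_0$ by at most $2n^4\bar\xi$ and*
$$n(\mu-\mu^+)\ge\tfrac14\nu\,\bar\xi^{\,m+1}.$$

*Proof* We first locate the iterate. From $|y_0|\le B/2$, $f_j=y_{j-1}+2^{j-1}B$ and $|y_j|\le f_j$, induction gives
$$B/2\le f_j\le2^jB-B/2\qquad(1\le j\le\ell). \tag{4.5}$$
So $|y_\ell|\le G$, and $|\Phi(p,g)|\le\frac32$ by (4.3). This forces $|p-p_*|<\eta$. By Lemma 4.5, $g\in J_{\min\{m,k+1\}}$, so $\psi(g)=-3$ and $\psi'(g)=0$. It follows that $|p-p_*|\ge\eta/4$. Hence every $|\hat y_i|$ is at least a positive constant times $n$.

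Next we estimate derivatives along the exact path at $\theta=0$. For every coordinate,
$$F'=\frac{yY'+2r}{f},\qquad 1-\frac{4w}{f^2}\le\frac{|y|}f\le1 .$$
The derivatives of $p$ and $g$ are $p'=nr_a/f_a$ and $g'=r_b/f_b$. They satisfy $\frac15\le|p'|\le1$ and $|g'|\le1$. The gates have $\hat F_i'=\operatorname{sign}(\hat y_i)\hat Y_i'+O(1)$, so
$$Y_\ell'/G=\pm6p'/\eta+\psi'(g)g'+O(1/n).$$
Thus $|Y_\ell'|\ge G$. By (4.5), $|Y_{j-1}'|\ge(1-16n/B^2)|Y_j'|-4n/B$, and therefore
$$|Y_0'|\ge G/2 .$$

Let $\rho=B/(Gn^2)$. Apply parts (iii) and (ii) of Lemma 4.3 with $R=\rho$ and $D=B/32$. All coordinates other than the last chain coordinate are regular on $|\theta|\le\rho$, and $|Y_0-y_0|\le B$ there. Introduce the variable $\xi=-Y_0'\theta/y_0$. Since $|Y_0'|\rho\ge B/(2n^2)$ and $y_0\le n^4$,
$$|\theta|/\rho\le2n^{-5}|\xi|. \tag{4.6}$$

Let $|\xi|\le n^2$. By Cauchy's estimates, the moduli of the terms of degree at least two in the series of $Y_0$ sum to at most $2B(|\theta|/\rho)^2\le(8/n)|Y_0'\theta|$. So both the exact path and the arc satisfy
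$$Y_0(\theta),\ y_0(\theta)=y_0\big(1-\xi(1+O(1/n))\big). \tag{4.7}$$
By Lemma 4.7 the step can reach neither $\xi=2$ nor $\xi=-n^2$. If $\xi\le0$ along the step, then $y_0$ does not decrease, and we take $\bar\xi=0$. Otherwise let $\bar\xi\in(0,2)$ be the value of $\xi$ at $\bar\theta$. By (4.7), $y_0$ decreases by at most $2n^4\bar\xi$.

It remains to estimate the errors in the second case. On the complex disc $|\xi|\le\frac12$ we have $W_0=w_0(1+o(1))$ and $W_0/Y_0^2=o(1)$. The formulas
$$X_0=\tfrac12Y_0\Big(1+\sqrt{1+4W_0/Y_0^2}\Big),\qquad S_0=W_0/X_0$$
then give, uniformly on that disc,
$$X_0/x_0=1-\xi+o(1),\qquad S_0/s_0=(1-\xi)^{-1}+o(1).$$
So their first $m$ Taylor coefficients in $\xi$ differ by $o(1)$ from those of $1-\xi$ and $(1-\xi)^{-1}$. Substituting in (2.3), we obtain
$$E_0(\bar\theta)=-w_0\,\bar\xi^{\,m+1}(1+o(1)).$$
By Lemma 3.1 and (4.6), the moduli of all other errors sum to at most $8n(2n^{-5}\bar\xi)^{m+1}=o(\bar\xi^{\,m+1})$. Finally,
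$$n(\mu-\mu^+)=-\bar\theta\,e^Tr-e^TE(\bar\theta),$$
where $e^Tr\le0$ and $w_0\ge\nu/2$. The claim follows. □

**Theorem 4.9** *Let $0<\alpha<1$ and $0<\tau\le\frac14$, and let $\Sigma$ be a finite or cofinite set of positive integers. For all sufficiently large $n$ there is an LCP of size $n$ with rational data of polynomial bit length, a unit lower triangular $P_*(\kappa_n)$-matrix with $\kappa_n=2^{\Theta(n)}$, and a starting point with $x^0s^0=e$, such that:*

(i) *for every $m\notin\Sigma$ and $0<\varepsilon<1$, algorithm $A_m$ reaches $\mu\le\varepsilon$ within $\lceil n^5\log(1/\varepsilon)\rceil$ iterations;*

(ii) *for every $m\in\Sigma$ and $n\ge n_0(m)$, algorithm $A_m$ needs at least $n^{-32}\kappa_n^{(m+1)/(2m)}$ iterations to reach $\mu\le\frac12$.*

*Proof* The entries of $C$ and $h$ are rational numbers with $O(n)$ bits. The claims about the problem thus follow from the construction and Lemma 4.1. Part (i) follows from Lemma 4.6.

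For (ii), first suppose that $f_j$ is replaced by $|y_j|$ in the recursion (4.2). For $0\le i\le2^j$, the value $y_j=2^jB-2iB$ then gives $y_{j-1}=2^{j-1}B-2i'B$, where $i'=\min\{i,2^j-i\}$ has the same parity as $i$. So $y_\ell=G-2iB$ gives $y_0=(-1)^iB$. By (4.1) and (4.4), the true value of $y_0$ on $\mathcal T$ differs from this by $O(n^{3/2})$.

By (4.3) and Lemma 4.5, $y_\ell>G$ at the start of $\mathcal T$ and $y_\ell<-G$ at its end. Consider the first times at which $y_\ell=G-2iB$, for $0\le i\le2^\ell$. They yield $2^{\ell-1}$ disjoint time intervals, on each of which $y_0$ falls from above $B/2$ to a negative value.

Fix one of these intervals. By Lemma 4.7 it contains an iterate with $y_0<n^2$, and the first such iterate is preceded in the interval by one with $y_0>n^4$. Take the last of these preceding iterates. Its successor has $2n^2\le y_0\le n^4$, again by Lemma 4.7. All steps from this successor to the first iterate with $y_0<n^2$ are critical, and together they lower $y_0$ by at least $n^2$. By Lemma 4.8 their numbers $\bar\xi$ sum to at least $1/(2n^2)$.

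Let $N$ be the total number of critical steps. The gap never increases from one iterate to the next, and it stays in $(\frac12,1]$ at the iterates of $\mathcal T$. Summing over the critical steps, we therefore get
$$\sum\bar\xi\ge\frac{2^{\ell}}{4n^2},\qquad\sum\bar\xi^{\,m+1}\le\frac{2n}\nu .$$
Hölder's inequality gives $(\sum\bar\xi)^{m+1}\le N^m\sum\bar\xi^{\,m+1}$. Since $2^\ell=n^{-13}\sqrt{\kappa_n}$,
$$N\ge\Big(\frac{\sqrt{\kappa_n}}{4n^{15}}\Big)^{(m+1)/m}\Big(\frac\nu{2n}\Big)^{1/m}\ge\frac{\nu}{32}\,n^{-31}\kappa_n^{(m+1)/(2m)}.$$
This proves (ii). □

**Corollary 4.10** *Fix $\alpha$, $\tau$ and an order $m$.*

(i) *An iteration bound $\mathrm{poly}(n)(1+\kappa)^{t}L$ holds for $A_m$ on all $P_*(\kappa)$-LCPs, for $L\ge\log 2$, if and only if $t\ge(m+1)/(2m)$.*

(ii) *For every order $m'\ne m$ there is a family with $\kappa=2^{\Theta(n)}$ on which $A_m$ needs at least $n^{-37}\kappa^{(m+1)/(2m)}$ times as many iterations as $A_{m'}$ to halve the gap. On every $P_*(\kappa)$-LCP this ratio is $O(\sqrt n\,(1+\kappa)^{(m+1)/(2m)})$.*

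*Proof* Combine Theorem 3.4 with Theorem 4.9 for $\Sigma=\{m\}$. □

## 5 Conclusions

For the large update method of [9], the worst case exponents of the handicap are $1,\frac34,\frac23,\frac58,\dots$ for the orders $1,2,3,4,\dots$. They tend to $\frac12$, but no fixed order attains this value.

On individual problems the orders cannot be ranked. With $\Sigma=\{2,3,\dots\}$, the first order method is polynomial and each higher order is exponential. With $\Sigma$ the complement of $\{m\}$, only order $m$ is polynomial. In both cases the neighborhood contains a route with polynomially many arcs, which the slow orders miss.

The lower bounds are asymptotic and require very large $n$. They determine the exponent of $\kappa$, but do not show that the factors $\sqrt n$ and $L$ in Theorem 3.4 are needed. We have not treated the corrector–predictor method of [9]. Two questions remain:

1. For monotone LCP, or for linear optimization, can one order be slower than another by a factor of order $\sqrt n$?
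2. Is there a rule for changing the order along a single trajectory whose iteration count is always within a factor polynomial in $n$ and $m$ of that of the best of $A_1,\dots,A_m$?
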